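# A Dimension Threshold for Exact Bayesian Learning without Recall

Claude

*Autonomous unpublished manuscript*

*Abstract*—Agents in a directed network receive a private signal about an unknown state in every period and report their beliefs exactly. A rational agent without recall conditions only on her current signal and her neighbors' last beliefs. In directed circles and rooted trees she nevertheless holds the posterior given every signal that can reach her. We study when this happens in an arbitrary network, for finitely many states and conditionally independent real-valued signals with analytic likelihood ratios. The answer depends on the dimension $D$ spanned by an agent's log-likelihood ratios. We attach to the network a combinatorial density $\delta$, which is finite if the network is strongly connected. If $D\geqslant\delta+2$, and no arc of the log-likelihood curves is a nontrivially shifted or rescaled copy of another, then no information is ever lost. If all agents' log-likelihood ratios span the same space and $D<\delta$, then no memoryless rule reproduces these posteriors. For a state observed in logistic noise, and agents who see their own last belief, two consequences follow. With at least $n+3$ states, one explicit update rule is exactly Bayesian on every connected undirected network of $n$ agents. On almost every large directed network, rational agents without recall lose nothing if and only if there are at least five states, while agents with perfect recall need four.

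## I. Introduction & Background

Suppose that the members of a network each observe a stream of signals about an unknown state and tell their neighbors what they believe. An agent who hears a single belief can adopt it as her prior and apply Bayes' rule to her own signal. Rahimian and Jadbabaie [1] studied this memoryless rule in directed circles and rooted trees. They showed that a circle of length $l$ learns at $1/l$ times the rate of an observer of all signals, and they asked for rules that capture rational behavior in more general networks. The difficulty is that two neighbors' beliefs rest on overlapping evidence, and an agent without recall has no record of the overlap.

Rational inference in networks is computationally hard in the worst case [2]. Much of the literature therefore replaces it by log-linear pooling [3], [4], [5], which learns exponentially fast but does not produce the Bayesian posterior. Carpentiero et al. [6] analyze the posterior given all the data that can reach an agent, and show that traditional pooling falls short of it. Rationality need not help. Dasaratha and He [7] prove that, with two states and Gaussian signals, rational agents who see the entire previous generation aggregate fewer than two signals per generation. Exact aggregation is known under structural conditions that let the overlap be removed linearly [8], [9], [10]. It is also known when messages generically reveal the underlying information, because that information is finite [11] or of low dimension [12]. With continuous signals arriving forever, a belief of fixed dimension does not reveal the signals behind it.

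We show that rational agents without recall can aggregate exactly all the same, and we locate the threshold at which they do. We work with real-valued signals whose log-likelihood ratios trace analytic curves, in place of the finite signal spaces of [1]. For every network, Theorem 2 determines the dimension $D$ that these curves must span, leaving at most two integer values undecided. Sufficiency assumes that the curves have no similar arcs, and necessity assumes that they span a common space. Above the threshold, and with finite relative entropies, a strongly connected network learns at the centralized rate divided by its period. This identifies the factor $1/l$ of [1] as an effect of periodicity. Under a stronger bound on $D$, Theorem 3 gives a form of the rational update that uses neither the network nor the date. Under both assumptions on the curves, Theorem 4 finds the exact threshold for large random digraphs with self-loops and edge probability $p$: it is $D>1+1/p$ without recall and $D>1/p$ with perfect recall. For exact aggregation in such networks, unlimited memory is worth one dimension.

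The mechanism is that old evidence cancels from the differences of the neighbors' log-beliefs, and the remaining evidence can be identified. Cancelling common data in this way is the idea behind set reconciliation [13]. Our counting conditions come from Rado's theorem [14], [15] and resemble those of rigidity theory [16]. The uniqueness argument is an analytic relative of identifiability for secant varieties [17], and it uses Jennrich's simultaneous diagonalization [18].

Section II describes the model. Section III treats one agent who must combine overlapping posteriors. Section IV applies this to networks, and Section V concludes.

## II. The Model

*Notation:* We write $[n]=\{1,\ldots,n\}$, $\mathbb 1$ for the all-ones vector, and $\chi\otimes z$ for the matrix $\chi z^{\top}$. Random variables are in boldface, and dots denote derivatives. "Null" and "almost every" refer to Lebesgue measure. We use repeatedly that a real-analytic function on a connected open set either vanishes identically or has a null zero set.

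The agents are the vertices of a digraph $\mathcal G=([n],\mathcal E)$. Agent $i$ observes the nonempty set $\mathcal N(i)=\{j:(j,i)\in\mathcal E\}$, of size $\deg(i)$. A loop at $i$ means that she sees her own last belief. The state $\boldsymbol\theta$ is drawn from a set $\Theta$ of $m$ elements according to a common prior $\nu$ with full support.

### A. Signals

At each date $t=0,1,\ldots$, agent $i$ receives a signal $\mathbf s_{i,t}$ with a positive density $\ell_i(\cdot\mid\boldsymbol\theta)$ on an open interval $\mathcal S_i\subset\mathbb R$. Given the state, all signals are independent. Thus, for finitely many signals, "almost surely" and "almost everywhere" agree. Fix a reference state $\theta_0$. We assume throughout that the curves

$$\phi_i(s)=\left(\log\frac{\ell_i(s\mid\theta)}{\ell_i(s\mid\theta_0)}\right)_{\theta\neq\theta_0}\in\mathbb R^{m-1}\tag{1}$$

are real-analytic and nonconstant. Put

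$$V_i=\operatorname{span}\{\dot\phi_i(s):s\in\mathcal S_i\},\qquad D=\min_i\dim V_i .$$

We have $\dim V_i=m-1$ unless the likelihoods of agent $i$ lie in an exponential family with fewer than $m-1$ parameters.

For agents $j$ and $k$, possibly equal, consider identities

$$\phi_k(h(s))=\alpha\,\phi_j(s)+c\tag{2}$$

on an open interval, where $h$ is an analytic diffeomorphism onto a subinterval of $\mathcal S_k$, $\alpha\neq0$ is a scalar, and $c$ is a vector. We call $j$ and $k$ *twins* if (2) holds on some interval with $\alpha=1$ and $c=0$. Every agent is her own twin. Our positive results use the first of the following assumptions, and our negative results use the second.

**(A)** *No similar arcs:* every identity (2) has $\alpha=1$ and $c=0$.

**(B)** *Common span:* $V_1=\cdots=V_n=:V$.

Assumption (A) holds if all agents share a curve whose tangents at distinct points are linearly independent. Indeed, differentiating (2) then gives $h(s)=s$, and hence $\alpha=1$ and $c=0$.

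Our main example is *logistic noise*, where $\Theta\subset\mathbb R$ and $\ell_i(s\mid\theta)=e^{s}b_\theta/(e^s+b_\theta)^2$ with $b_\theta=e^\theta$. The coordinates of $\dot\phi_i$ are

$$\frac{2e^s(b_\theta-b_{\theta_0})}{(e^s+b_\theta)(e^s+b_{\theta_0})}.$$

They are linearly independent functions, and the ratio of any two is injective in $s$. So (B) holds with $D=m-1$, and (A) holds whenever $m\geqslant3$, however the states are placed.

### B. Beliefs

The network, the signal structures and the date are common knowledge. A rational agent *without recall* holds the belief

$$\boldsymbol\mu_{i,t}(\theta)=\mathbb P\{\boldsymbol\theta=\theta\mid \mathbf s_{i,t},\ \boldsymbol\mu_{j,t-1},\,j\in\mathcal N(i)\},\tag{3}$$

conditioning only on $\mathbf s_{i,0}$ at date zero. When all degrees are one, this is the rule of [1], with a loop at the root in the case of a tree. Unlike the agents of [3], ours use the correct joint law of what they see. An agent with *perfect recall* also conditions on her past signals and her neighbors' past beliefs.

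Index the signals by pairs $a=(k,\tau)$, and write $\phi_a=\phi_k$ and $\mathbf r_a=\phi_a(\mathbf s_a)$. Two signals are twins if their owners are. The signals that can reach agent $i$ at date $t$ form the set

$$\mathcal A_{i,t}=\{(i,t)\}\cup\bigcup_{j\in\mathcal N(i)}\mathcal A_{j,t-1},\qquad\mathcal A_{i,0}=\{(i,0)\}.\tag{4}$$

For $l\leqslant t$, it contains $(k,t-l)$ exactly when there is a walk of length $l$ from $k$ to $i$. No memoryless rule can depend on other signals. If every agent has a loop, the same holds for any protocol that moves data one edge per period.

We represent a belief $\mu$ by the vector $\lambda$ with coordinates $\log(\mu(\theta)/\mu(\theta_0))-\log(\nu(\theta)/\nu(\theta_0))$. The posterior given a finite set $\mathcal A$ of signals is then $\boldsymbol\Phi(\mathcal A)=\sum_{a\in\mathcal A}\mathbf r_a$. Learning is *lossless* if $\boldsymbol\lambda_{i,t}=\boldsymbol\Phi(\mathcal A_{i,t})$ almost surely for all $i$ and $t$.

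By the tower property, an observer of a function of the signals in $\mathcal A$ has posterior $\boldsymbol\Phi(\mathcal A)$ if and only if $\boldsymbol\Phi(\mathcal A)$ is almost surely a Borel function of her observation.

## III. The Case of a Single Fusing Agent

Let $\mathcal A_1,\ldots,\mathcal A_q$ be finite sets of signals with union $\mathcal U$. The *pattern* $\chi_a\in\{0,1\}^q\setminus\{0\}$ of $a\in\mathcal U$ records which sets contain $a$. An agent who hears the $q$ posteriors $\boldsymbol\Phi(\mathcal A_j)$ sees the rows of

$$\mathbf x=\sum_{a\in\mathcal U}\chi_a\otimes\mathbf r_a.\tag{5}$$

The family is *fusable* if $\boldsymbol\Phi(\mathcal U)$ is almost surely a Borel function of $\mathbf x$.

The agent can account for a signal in two ways. She can weight the rows so that it is counted exactly once, or she can work out its value. Call a subspace $W\subset\mathbb R^q$ *poolable* if some $w\in\mathbb R^q$ satisfies

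$$\begin{aligned}w^\top\chi_a&=1&&\text{whenever }\chi_a\in W,\\ w^\top\chi_a&=w^\top\chi_b&&\text{whenever }a,b\text{ are twins and }\chi_a-\chi_b\in W.\end{aligned}\tag{6}$$

Both $\{0\}$ and $\mathbb R\mathbb 1$ are poolable, since two patterns that differ by a multiple of $\mathbb 1$ are equal. With $N(W)=|\{a:\chi_a\in W\}|$, define the *density* of the family as

$$\delta=\min_{W\text{ poolable}}\ \max_{W'\supsetneq W}\ \frac{N(W')-N(W)}{\dim W'-\dim W},\tag{7}$$

where $W'$ ranges over subspaces and an empty maximum is zero. It measures how many unknown signals remain per available row after the best linear weighting.

### A. Sums of Points on Curves

Rado's theorem, in its defect form [14], [15, Section 11.2], concerns nonempty subsets $\Gamma_a$, indexed by a finite set $\mathcal T$, of a finite-dimensional vector space. It says that the largest rank of a selection $v_a\in\Gamma_a$ is

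$$\min_{\mathcal T'\subset\mathcal T}\Big\{|\mathcal T\setminus\mathcal T'|+\dim\operatorname{span}\bigcup_{a\in\mathcal T'}\Gamma_a\Big\}.\tag{8}$$

When the $\Gamma_a$ are analytic curves, this rank is attained on an open set of parameters of full measure.

Let $\gamma_1,\ldots,\gamma_k$, $k\geqslant1$, be analytic curves on open intervals, with values in one finite-dimensional space. Let $E_a$ be the span of the values of $\dot\gamma_a$, and suppose that

$$\dim\sum_{a\in\mathcal T}E_a\geqslant|\mathcal T|+\min\{2,|\mathcal T|\}\quad\text{for all }\mathcal T\subset[k].\tag{9}$$

We show in three steps that the sum $F(s)=\sum_a\gamma_a(s_a)$ determines its terms up to translations of arcs.

*Step 1: independence of second derivatives.* Fix $a\neq b$, and list the curves $\dot\gamma_1,\ldots,\dot\gamma_k$ with $\dot\gamma_a$ and $\dot\gamma_b$ repeated. By (8) and (9), there is a linearly independent selection of $k+2$ vectors from this list.

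Let $f$ be the curve $\dot\gamma_a$ modulo the span of the $k$ selected vectors that belong to other indices. Its values span at least two dimensions. If $f$ and $\dot f$ were everywhere dependent, then $f$ would stay on one line over an interval where it is nonzero, and hence everywhere. So the two vectors selected from $\dot\gamma_a$ can be replaced by $\dot\gamma_a(s_a)$ and $\ddot\gamma_a(s_a)$ for some $s_a$, preserving independence. Now do the same for $b$. When $k=1$, use a single repetition.

By analyticity, there is an open set $\mathcal O$ of full measure on which the tangents $\dot\gamma_a(s_a)$ are independent and the classes $v_a$ of $\ddot\gamma_a(s_a)$ modulo their span are nonzero and pairwise independent.

*Step 2: a second representation persists locally.* Let $G(u)=\sum_{b=1}^{k'}\eta_b(u_b)$ for any analytic curves $\eta_b$, with $0\leqslant k'\leqslant k$. By the area formula [19], the points where $G$ has rank less than $k$ have an image of zero $k$-dimensional Hausdorff measure. As $F$ is locally bi-Lipschitz on $\mathcal O$, the point $F(s)$ avoids this image for almost every $s$. This disposes of $k'<k$.

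For $k'=k$, cover the remaining parameters by countably many open sets $\mathcal B$ on which $G$ is an embedding, with $G(\mathcal B)$ the zero set of an analytic map $\Psi$ defined on an open set. On each component of its domain, $\Psi\circ F$ vanishes identically or on a null set. Hence, for almost every $s\in\mathcal O$ and every $\mathcal B$, if $F(s)\in G(\mathcal B)$ then $F$ maps a neighborhood of $s$ into $G(\mathcal B)$. For such $s$, every solution $u$ of $G(u)=F(s)$ has a neighborhood on which $G=F\circ g$, where $g$ is an analytic diffeomorphism into $\mathcal O$ with $g(u)=s$.

*Step 3: the map $g$ separates variables.* Let $J_{ab}=\partial g_a/\partial u_b$. The mixed second derivatives of $G$ vanish. Computing them from $F\circ g$ and reducing modulo the tangents gives

$$\sum_aJ_{ab}J_{ab'}\,v_a=0\qquad(b\neq b').\tag{10}$$

By Step 1, there are linear functionals $\xi,\xi'$ such that all $\xi(v_a)$ are nonzero and the ratios $\xi'(v_a)/\xi(v_a)$ are distinct. Put $M=\operatorname{diag}(\xi(v_a))$ and $M'=\operatorname{diag}(\xi'(v_a))$. By (10), both $J^\top MJ$ and $J^\top M'J$ are diagonal, and therefore so is $J^{-1}M^{-1}M'J$. The columns of $J$ are thus eigenvectors of a diagonal matrix with distinct entries.

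It follows that $J$ has one nonzero entry in each row and column, in positions $(a,\pi(a))$ that are locally constant. So $g_a$ depends on $u_{\pi(a)}$ alone. Differentiating $G=F\circ g$ in that variable shows that $\eta_{\pi(a)}-\gamma_a\circ g_a$ is locally constant. With $h_a=g_a^{-1}$, we have proved the following.

**Lemma 1.** *Assume (9), and let $G$ be a sum of $k'\leqslant k$ analytic curves as above. For almost every $s$, if $G(u)=F(s)$ for some $u$, then $k'=k$. Moreover, for each such $u$ there are a permutation $\pi$ and local analytic diffeomorphisms $h_a$, with $h_a(s_a)=u_{\pi(a)}$, such that $\eta_{\pi(a)}\circ h_a-\gamma_a$ is constant near $s_a$.*

### B. Exact Fusion

Assume (A). Let $W$ be poolable with weights $w$, and put $\mathcal U'=\{a:\chi_a\notin W\}$. Write $\bar\chi_a$ for the class of $\chi_a$ in $\mathbb R^q/W$, and $\rho(\mathcal T)$ for the rank of $\{\bar\chi_a:a\in\mathcal T\}$. Suppose that

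$$D\rho(\mathcal T)\geqslant|\mathcal T|+\min\{2,|\mathcal T|\}\quad\text{for all }\mathcal T\subset\mathcal U'.\tag{11}$$

By (5) and (6),

$$\boldsymbol\Phi(\mathcal U)=\mathbf x^\top w+\sum_{a\in\mathcal U'}(1-w^\top\chi_a)\,\mathbf r_a.\tag{12}$$

We claim that the last sum is determined by $\bar{\mathbf x}=\sum_{a\in\mathcal U'}\bar\chi_a\otimes\mathbf r_a$, which is a linear function of $\mathbf x$. We may assume that $\mathcal U'$ is nonempty.

The curves $\gamma_a=\bar\chi_a\otimes\phi_a$ have $E_a=\bar\chi_a\otimes V_a$. Independent classes $\bar\chi_a$ give a direct sum of these spaces, so (11) implies (9). Apply Lemma 1 with $G=F$. For almost every $s$ and any $u$ with the same value of $\bar{\mathbf x}$, the function

$$\bar\chi_b\otimes(\phi_b\circ h_a)-\bar\chi_a\otimes\phi_a,\qquad b=\pi(a),$$

is constant near $s_a$. Differentiating at a point where $\dot\phi_a\neq0$ gives $\bar\chi_a=\alpha\bar\chi_b$ with $\alpha\neq0$, and then $\phi_b\circ h_a=\alpha\phi_a+c$.

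By (A), $\alpha=1$ and $c=0$. Thus $a$ and $b$ are twins, $\bar\chi_a=\bar\chi_b$, and $\phi_b(u_b)=\phi_a(s_a)$. The second line of (6) gives $w^\top\chi_a=w^\top\chi_b$, so the sum in (12) has the same value at $s$ and $u$. If the classes $\bar\chi_a$ are distinct, then $\pi$ is the identity and each $\mathbf r_a$ is determined.

These functions of $\bar{\mathbf x}$ can be taken Borel. To see this, exhaust the good parameters, up to a null set, by increasing compact sets; on the image of each, the induced function is continuous. We obtain:

**Lemma 2.** *Under (A), if some poolable $W$ satisfies (11), then the family is fusable. If in addition the classes $\bar\chi_a$, $a\in\mathcal U'$, are distinct, then each $\mathbf r_a$, $a\in\mathcal U'$, is almost surely a Borel function of $\mathbf x$.*

If $W$ attains the minimum in (7), then every nonempty $\mathcal T\subset\mathcal U'$ has $\rho(\mathcal T)\geqslant1$ and $|\mathcal T|\leqslant\delta\rho(\mathcal T)$. Hence $D\geqslant\delta+2$ implies (11).

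### C. Failure below the Density

Now assume (B) and $D<\delta$. Among the subspaces that maximize $N(W)-D\dim W$, choose $W$ of least dimension. All its ratios in (7) are at most $D$, so $W$ is not poolable.

Let $\mathcal T=\{a:\chi_a\in W\}$. By maximality, the patterns in $\mathcal T$ span $W$. Writing $\operatorname{rk}$ for the rank of a set of patterns, we also have

$$|\mathcal T\setminus\mathcal T'|+D\operatorname{rk}(\mathcal T')>D\dim W\quad\text{for all }\mathcal T'\subsetneq\mathcal T.\tag{13}$$

This is clear if $\mathcal T'$ spans $W$. Otherwise it holds because the span of $\mathcal T'$ has smaller dimension and so is not a maximizer.

Put $y=\sum_{a\in\mathcal T}\chi_a\otimes\phi_a(s_a)$ and $H=\sum_{a\in\mathcal T}\phi_a(s_a)$. The map $y$ takes values in a translate of $W\otimes V$. By (8) and (13), it has rank $D\dim W$ on an open set of full measure, so it is a submersion there. One of the two lines of (6) must fail.

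*Case 1: no $w$ satisfies $w^\top\chi_a=1$ for all $a\in\mathcal T$.* Then the vectors $(\chi_a,1)$, $a\in\mathcal T$, have rank $\dim W+1$. By (8) and (13), the map $(y,H)$ has rank greater than $D\dim W$ almost everywhere. On some open set, therefore, $y$ and one coordinate of $H$ are part of a coordinate system.

If the family were fusable, fixing typical values of the signals outside $\mathcal T$ would make that coordinate almost everywhere a Borel function of $y$. This is impossible, because the graph of a Borel function is null.

*Case 2: such a $w$ exists.* Then $H=y^\top w$, and there are twins $a,b$ with $\chi_a-\chi_b\in W$ and $w^\top(\chi_a-\chi_b)\neq0$. Neither belongs to $\mathcal T$, for otherwise both would, and both would have weight one.

Parametrize a short common arc injectively by $\zeta$, so that the two signals contribute $\zeta(\sigma)$ and $\zeta(\tau)$. Take local coordinates $(y,z)$ for the signals in $\mathcal T$. For $\sigma$ and $\tau$ close to each other, the map

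$$(y,z,\sigma,\tau)\longmapsto\big(y+(\chi_a-\chi_b)\otimes(\zeta(\sigma)-\zeta(\tau)),\ z,\ \tau,\ \sigma\big),$$

with all other signals fixed, is a diffeomorphism between open sets of signal values. It preserves $\mathbf x$. It changes $\boldsymbol\Phi(\mathcal U)$ by $w^\top(\chi_a-\chi_b)\,(\zeta(\sigma)-\zeta(\tau))$, which is nonzero for $\sigma\neq\tau$. Since diffeomorphisms preserve null sets, the family is not fusable.

Together with Subsection III-B, this proves:

**Theorem 1.** *Consider any finite family of finite sets of signals, with density $\delta$. Under (A), it is fusable if $D\geqslant\delta+2$. Under (B), it is not fusable if $D<\delta$.*

**Remark 1.** *Suppose that the patterns include every unit vector and some vector with at least two ones. Then $\mathbb R^q$ is not poolable and $\delta>1$. Indeed, a subspace $W$ of codimension $c\geqslant0$ misses at least $c$ unit vectors. If it misses only $c$ signals in all, it is spanned by the other unit vectors and contains the pattern with several ones. This contradicts the first line of (6).*

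## IV. Lossless Updates in Networks

### A. General Digraphs

Let $\delta_{i,t}$ be the density of the family $(\mathcal A_{j,t})_{j\in\mathcal N(i)}$, and put $\delta(\mathcal G)=\sup_{i,t}\delta_{i,t}$. This number depends only on the digraph and on which agents are twins. Shifting dates by one embeds the signals of the family at $t$ into those at $t+1$, preserving patterns and owners. Additional signals can only destroy poolability and increase the ratios in (7). Hence $\delta_{i,t}$ is nondecreasing in $t$.

Suppose that all beliefs at date $t$ equal $\boldsymbol\Phi(\mathcal A_{j,t})$. If the family of agent $i$ is fusable, then her observations determine $\boldsymbol\Phi(\mathcal A_{i,t+1})$, so this is her belief under (3). Conversely, if any Borel function of her observations equals $\boldsymbol\Phi(\mathcal A_{i,t+1})$, then fixing a typical value of $\mathbf s_{i,t+1}$ shows that the family is fusable. Induction and Theorem 1 now give our main result.

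**Theorem 2.** *Let $\mathcal G$ be any digraph, with signals as in Section II.*

*(i) Under (A), if $D\geqslant\delta(\mathcal G)+2$, then rational learning without recall is lossless.*

*(ii) Under (B), if $D<\delta(\mathcal G)$, then it is not lossless. Moreover, for every large $t$, no memoryless Borel update rule gives all agents the posteriors $\boldsymbol\Phi(\mathcal A_{i,\cdot})$ almost surely at both $t$ and $t+1$, even if the rule depends on the network and the date.*

If every agent has a loop, the sets $\mathcal A_{i,t}$ increase with $t$. In case (i), the same induction then shows that agents with perfect recall would hold exactly the same beliefs.

To bound the density, let each agent choose a reference neighbor $o(i)\in\mathcal N(i)$, taking herself if she has a loop. Put

$$\kappa(\mathcal G)=\sup_{i,t}\ \max_{j\in\mathcal N(i)}|\mathcal A_{j,t}\,\triangle\,\mathcal A_{o(i),t}|.$$

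Take $W=\mathbb R\mathbb 1$ in (7). If $W'/W$ has dimension $c$, then some $c$ of the functionals $x\mapsto x_j-x_{o(i)}$ are jointly injective on it. Each is nonzero on the patterns of at most $\kappa(\mathcal G)$ signals. Therefore $\delta(\mathcal G)\leqslant\kappa(\mathcal G)$.

Suppose now that $\mathcal G$ is strongly connected, and let its period $d$ be the greatest common divisor of its cycle lengths. There are a labeling $\operatorname{cl}:[n]\to\mathbb Z/d\mathbb Z$, increasing by one along every edge, and an integer $l_0$ with the following property [20]. For $l\geqslant l_0$, a walk of length $l$ from $k$ to $j$ exists exactly when $l\equiv\operatorname{cl}(j)-\operatorname{cl}(k)$.

All neighbors of an agent have the same label, so $\kappa(\mathcal G)\leqslant nl_0$. Also, apart from the last $l_0$ dates, $\mathcal A_{i,t}$ contains each agent's signals along exactly one residue class modulo $d$. Apply the strong law of large numbers to each of these $nd$ sequences. By integrability, the last $l_0$ dates contribute $o(t)$ almost surely. This yields:

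**Corollary 1.** *Every strongly connected digraph has $\delta(\mathcal G)<\infty$. If learning on it is lossless and the divergences below are finite, then, given the true state $\theta$, every agent satisfies almost surely*

$$\lim_{t\to\infty}\frac1t\log\frac{\boldsymbol\mu_{i,t}(\theta)}{\boldsymbol\mu_{i,t}(\check\theta)}=\frac1d\sum_{k=1}^nD_{KL}\big(\ell_k(\cdot\mid\theta)\,\|\,\ell_k(\cdot\mid\check\theta)\big),\qquad\check\theta\neq\theta.\tag{14}$$

A circle of length $l$ has $d=l$, which recovers the rate in [1]. A lossless aperiodic network attains the upper bound derived there for fully Bayesian agents.

**Remark 2.** *The networks of [1] have density zero. In a connected undirected network with all loops, $\mathcal A_{j,t}=\{(k,\tau):\tau\leqslant t-\operatorname{dist}(k,j)\}$, so $\delta\leqslant\kappa\leqslant n$. Equality holds if there is a leaf. At late dates the leaf faces one pattern $(1,0)$, $n-1$ patterns $(0,1)$, and a growing number of copies of $\mathbb 1$. The minimizer in (7) must eventually contain $\mathbb 1$, and $\mathbb R^2$ is not poolable, so $\delta=n$. With logistic noise, every undirected tree with loops on $n\geqslant2$ agents is therefore lossless for $m\geqslant n+3$, and none is for $m\leqslant n$.*

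### B. A Rule That Uses neither the Network nor the Date

Assume (A) and $D\geqslant\kappa(\mathcal G)+2$. A *representation* of a vector expresses it as a sum of finitely many points of $\bigcup_k\phi_k(\mathcal S_k)$, each with a sign. Let $\mathcal P(y)$ be the set of points with positive sign in the shortest representation of $y$, provided this exists and is unique up to order. Otherwise let $\mathcal P(y)$ be empty. Starting from $\boldsymbol\lambda_{i,0}=\mathbf r_{i,0}$, consider the update

$$\boldsymbol\lambda_{i,t+1}=\mathbf r_{i,t+1}+\boldsymbol\lambda_{o(i),t}+\sum_{z\in\mathcal P_{i,t}}z,\qquad\mathcal P_{i,t}=\bigcup_{j\in\mathcal N(i)}\mathcal P(\boldsymbol\lambda_{j,t}-\boldsymbol\lambda_{o(i),t}).\tag{15}$$

With one neighbor the last sum is empty, and this is the rule of [1].

Suppose that $\boldsymbol\lambda_{j,t}=\boldsymbol\Phi(\mathcal A_{j,t})$ for all $j$. Then $\boldsymbol\lambda_{j,t}-\boldsymbol\lambda_{o(i),t}$ is a signed sum of the $k\leqslant\kappa(\mathcal G)$ points $\mathbf r_a$ with $a\in\mathcal A_{j,t}\triangle\mathcal A_{o(i),t}$. If $k=0$, its shortest representation is empty. Otherwise the curves $\pm\phi_a$ satisfy (9), since each spans at least $k+2$ dimensions.

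Apply Lemma 1 to each of the finitely many lists of at most $k$ signed curves. Almost surely there is no shorter representation, and by (A) any representation of length $k$ has the same points and signs. The points $\mathbf r_a$ are almost surely distinct, because the curves are analytic and nonconstant. Thus $\mathcal P_{i,t}$ contains exactly one point for each signal in $\bigcup_j\mathcal A_{j,t}\setminus\mathcal A_{o(i),t}$, and (15) gives $\boldsymbol\Phi(\mathcal A_{i,t+1})$. By induction:

**Theorem 3.** *Under (A), the rule (15) is lossless and almost surely coincides with the rational update (3) on every digraph with $\kappa(\mathcal G)\leqslant D-2$. These include all connected undirected networks with loops that have at most $D-2$ agents.*

For logistic noise, (15) can be computed by rational interpolation, as in [13]. A representation with $k_+$ positive and $k_-$ negative terms amounts to

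$$\frac{\boldsymbol\mu_{j,t}(\theta)}{\boldsymbol\mu_{o(i),t}(\theta)}\ \propto\ b_\theta^{\,k_+-k_-}\left(\frac{Q_j(b_\theta)}{P_j(b_\theta)}\right)^2,$$

where $P_j$ and $Q_j$ have degrees $k_+$ and $k_-$, and their roots are the numbers $-e^s$ for the signal values involved. For each trial pair with $k_++k_-<m$, taking square roots gives a homogeneous linear system for the coefficients. Its solutions determine $Q_j/P_j$, because a polynomial of degree less than $m$ with $m$ zeros vanishes.

Try the pairs in order of increasing sum, and accept when the reduced polynomials have the right degrees and only negative real roots. Sturm's theorem tests the last condition. With $L$ the least common multiple of the $P_j$, the update becomes

$$\boldsymbol\mu_{i,t+1}(\theta)\ \propto\ \ell_i(\mathbf s_{i,t+1}\mid\theta)\ \boldsymbol\mu_{o(i),t}(\theta)\ \frac{b_\theta^{\deg L}}{L(b_\theta)^2}.\tag{16}$$

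Given the likelihood values and the numbers $b_\theta$, this takes a number of arithmetic operations, comparisons and square roots that is polynomial in $m$ and $\deg(i)$ and independent of $t$.

### C. Complete and Random Networks

Agents with many neighbors need far fewer dimensions. In the complete network with loops, the patterns outside $W=\mathbb R\mathbb 1$ are the $n$ unit vectors, so $\rho(\mathcal T)=\min\{|\mathcal T|,n-1\}$. Condition (11) holds for $D\geqslant2$ and $n\geqslant4$. Lemma 2 and the induction of Subsection IV-A give:

**Corollary 2.** *Under (A), if $D\geqslant2$ and $n\geqslant4$, then rational learning without recall is lossless on the complete network with loops.*

**Remark 3.** *Take two states whose signals are Gaussian with means $\pm1$ and variance one. The complete network then aggregates asymptotically $2-1/n$ signals per period [7, Theorem 1]. Add a third state with mean zero and variance two. The curve $\phi$ becomes a parabola, so Corollary 2 applies for $n\geqslant4$, and all $n$ signals are aggregated in each period. This holds however small the positive prior probability of the third state is.*

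Now give every agent a loop, and include each other edge independently with a fixed probability $p\in(0,1)$. We fix $D$ and say *with high probability* when a probability tends to one as $n\to\infty$.

By Chernoff's bound, with high probability all degrees are within $n^{2/3}$ of $pn$, and for all $k\neq i$ there are at least two paths of length two from $k$ to $i$. The degrees are independent, so by the central limit theorem some agent has $\deg(i)\leqslant pn-\sqrt n$ with high probability. When the paths exist, we have for $t\geqslant1$

$$\mathcal A_{j,t}=\{(j,t)\}\cup\{(k,t-1):k\in\mathcal N(j)\}\cup\{(k,\tau):k\in[n],\ \tau\leqslant t-2\}.\tag{17}$$

For each agent $i$ we consider two choices of rows $\mathcal J$ and columns $\mathcal K$:

| | $\mathcal J$ | $\mathcal K$ | $\beta$ |
|---|---|---|---|
| without recall | $\mathcal N(i)$ | $[n]$ | $1+1/p$ |
| perfect recall | $\mathcal N(i)\setminus\{i\}$ | $[n]\setminus\mathcal N(i)$ | $1/p$ |

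Let $\mathcal F$ be the list consisting of the unit vectors of $\mathbb R^{\mathcal J}$ and one column for each $k\in\mathcal K$, whose $j$th entry indicates whether $k\in\mathcal N(j)$. It has $(\beta+o(1))|\mathcal J|$ members.

In the next two estimates we condition only on $\mathcal N(i)$, of size within $n^{2/3}$ of $pn$. The entries in row $i$ and those with $j=k$ are then fixed, and the others are independent Bernoulli variables. Put $\varrho=\max\{p,1-p\}$. Following Odlyzko [21], such a vector with at most two fixed entries lies in a given subspace of codimension $c$ with probability at most $\varrho^{c-2}$. The reason is that on the subspace some $c$ coordinates are determined by the others.

*The list $\mathcal F$ when $D>\beta$.* Here $D\geqslant2$. Divide $\mathcal F$ as evenly as possible into $D$ groups, before revealing the entries. For some $\varepsilon>0$ and large $n$, each group has at most $(1-\varepsilon)|\mathcal J|$ members.

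Take one group, any two further members of $\mathcal F$, and $\mathbb 1$. The unit vectors among them are fewer than $|\mathcal J|$, so they and $\mathbb 1$ are independent. Reveal the columns one at a time. Each falls in the span of the preceding vectors with probability at most $\varrho^{\varepsilon|\mathcal J|-5}$. By a union bound, with high probability and for all $i$, every group remains independent modulo $\mathbb 1$ after any two members are added. In particular, the members of $\mathcal F$ are nonzero and distinct modulo $\mathbb 1$.

Given $\mathcal T\subset\mathcal F$, split it according to the groups. Choose $\min\{2,|\mathcal T|\}$ of its members and add each to a part that does not contain it. This gives $D$ subsets of $\mathcal T$, each independent modulo $\mathbb 1$, of total size $|\mathcal T|+\min\{2,|\mathcal T|\}$. Thus (11) holds with $W=\mathbb R\mathbb 1$.

*The list $\mathcal F$ when $D\leqslant\beta$.* Consider the agents with $\deg(i)\leqslant pn-\sqrt n$. We show that, with high probability, their lists have density greater than $D$. The paths of length two ensure that all columns are nonzero and that some column has two ones. Remark 1 then settles $D=1$ and shows that $\mathbb R^{\mathcal J}$ is not poolable.

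For $D\geqslant2$, both rows of the table give

$$|\mathcal K|\geqslant(\beta-1)pn\geqslant(D-1)(|\mathcal J|+\sqrt n).$$

Choose $D-1$ disjoint groups of $|\mathcal J|+\lfloor\sqrt n\rfloor$ columns. Without recall, let each contain at least two indices from $\mathcal N(i)$.

Delete any one column from a group and reveal the rows of what remains. Start with row $i$ if it is present; it is nonzero by construction. Each other row falls in the span of its predecessors with probability at most $\varrho^{\sqrt n-3}$. By a union bound, with high probability and for all these agents, each group spans $\mathbb R^{\mathcal J}$ after any one deletion.

A subspace of codimension $c\geqslant1$ therefore misses at least $c+1$ columns of each group, as well as $c$ unit vectors. This is more than $Dc$ in total. Taking $W'=\mathbb R^{\mathcal J}$ in (7) shows that the density exceeds $D$.

*Agents without recall.* At $t=0$ the neighbors' sets are disjoint, and their posteriors are fused by addition. For $t\geqslant1$, (17) shows that their patterns are $\mathcal F$ together with copies of $\mathbb 1$, with no such copies at $t=1$. If $D>\beta$ and (A) holds, Lemma 2 makes learning lossless. If $D\leqslant\beta$ and (B) holds, Theorem 2 shows that it is not.

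*Agents with perfect recall.* Suppose that at a date $t\geqslant1$ every agent $i$ holds the belief $\boldsymbol\Phi(\mathcal A_{i,t})$ and knows $\mathbf r_{k,t-1}$ for all $k\in\mathcal N(i)$. This is true at $t=1$. By (17), on hearing $j\in\mathcal J$ she can compute

$$\mathbf y_j=\boldsymbol\lambda_{j,t}-\boldsymbol\lambda_{i,t}+\mathbf r_{i,t}+\sum_{k\in\mathcal N(i)\setminus\mathcal N(j)}\mathbf r_{k,t-1}=\mathbf r_{j,t}+\sum_{k\in\mathcal N(j)\cap\mathcal K}\mathbf r_{k,t-1}.\tag{18}$$

These are the posteriors of a family with patterns $\mathcal F$. If $D>\beta$ and (A) holds, Lemma 2 gives her each $\mathbf r_{j,t}$, $j\in\mathcal J$, and each $\mathbf r_{k,t-1}$, $k\in\mathcal K$. Adding them and $\mathbf r_{i,t+1}$ to $\boldsymbol\lambda_{i,t}$ yields $\boldsymbol\Phi(\mathcal A_{i,t+1})$, and the induction continues.

If $D\leqslant\beta$ and (B) holds, take an agent with $\deg(i)\leqslant pn-\sqrt n$. Her information at date two is equivalent to her own signals, the $\mathbf r_{k,0}$ for $k\in\mathcal N(i)$, and the $\mathbf y_j$ for $t=1$. The first two items involve none of the signals on the right of (18). Fixing typical values for them, a lossless belief would make the family in (18) fusable, contrary to Theorem 1.

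The events used above concern the graph alone. We have therefore proved:

**Theorem 4.** *Fix $p\in(0,1)$ and an integer $D\geqslant1$. With high probability, the random digraph with all loops has the following property. For all signal structures of dimension $D$ that satisfy (B), and also (A) if $D\geqslant2$:*

*(i) rational learning without recall is lossless if and only if $D>1+1/p$;*

*(ii) rational learning with perfect recall is lossless if and only if $D>1/p$.*

The case $p=1/2$ is the uniform distribution on digraphs with all loops, and logistic noise has $D=m-1$.

**Corollary 3.** *With logistic noise and a fixed number of states, on all but a vanishing fraction of the $n$-agent digraphs with all loops, rational learning without recall is lossless exactly when there are at least five states. With perfect recall, it is lossless exactly when there are at least four.*

## V. Concluding Remarks

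For real-valued signals with analytic likelihood ratios satisfying (A) and (B), the exactness of rational learning without recall is governed by two numbers: the dimension spanned by the log-likelihood ratios and the density of the network. Circles and rooted trees have density zero. Every strongly connected network has finite density, so enough dimensions make its agents exact forever, although each report keeps a fixed size while the evidence behind it grows.

For a general network, Theorem 2 leaves the range $\delta\leqslant D<\delta+2$ undecided. Below the threshold we prove that information is lost, but we do not determine the rate of learning. All results assume that beliefs are transmitted without noise. Finally, the update is shown to be efficiently computable only in the logistic case of Theorem 3, and we do not know whether the five-state update on a random network can be computed in polynomial time.
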